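# Federated Adversarial Learning Without Separability: Convergence to the Optimal Robust Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated adversarial learning (FAL), clients take several gradient steps on adversarial examples and a server averages their updates. The convergence theorem of Li, Song and Yang for two-layer ReLU networks requires all $n$ training points to be $\gamma$-separable, and its width and number of rounds are polynomial in $(n/\epsilon)^{1/\gamma}$. We remove the separability assumption. On every training set, FAL against perturbations of radius $\rho$ comes within $\epsilon$ of the smallest robust loss that any function attains at radius $(1+\kappa)\rho$. The width and the number of rounds are
$$\mathrm{poly}(d,n,1/\rho)\cdot(1/\epsilon)^{O(1/\sqrt\kappa)},$$
where $d$ is the dimension and the polynomial has absolute degree. The result holds for every Lipschitz convex loss, every adversary and every number of local steps. A lower bound shows that the order $1/\sqrt\kappa$ of the exponent is optimal near initialization. For separable data, the theorem also removes $\gamma$ from the exponent of $n$. The proof reduces the separation of two unions of balls to a constant-factor nearest-neighbor search among midpoints, which a network near initialization can perform at polynomial cost.

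## 1 Introduction

Federated learning trains one model on data that stay with their owners. In FedAvg [MMR+17], each client runs a few gradient steps and the server averages the outcomes. The resulting networks can be fooled by small input perturbations, and the usual defense is to train on perturbed inputs [MMS+18]. Running this defense on each client gives *federated adversarial learning* (FAL) [ZRSB20, LSY22].

Li, Song and Yang [LSY22] studied the convergence of FAL for wide two-layer ReLU networks, building on the centralized analysis of Zhang et al. [ZPD+20]. Both papers assume *$\gamma$-separability*: the training points are pairwise at distance at least $\delta$, and the attack radius $\rho$ satisfies $\delta(\delta-2\rho)\ge\gamma>0$. Theorem 4.1 of [LSY22] states that the adversarial training loss then falls below $\epsilon$, with width and number of rounds $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$.

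Separability is hard to justify in a federation. Different clients may hold similar or identical records, and may label them differently. One such pair voids the guarantee. Even if the assumption holds, the closest pair determines the degree of the polynomial in $n$. Without separability the loss need not approach zero, so the question becomes:

> *Does FAL reach the best possible robust loss on an arbitrary training set, with polynomial width and polynomially many rounds?*

We show that it does, when the benchmark is evaluated at a slightly larger radius. Our contributions are the following.

- We prove convergence to the optimal robust loss over **all functions**, with no separation assumption. The cost is a polynomial of absolute degree in $n$ and $d$. To our knowledge this is new even with a single client.
- We show that the dependence on the tolerance in the radius is optimal, up to a constant in the exponent, for training near initialization.
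- We prove a dimension-free separation theorem. Two unions of $n$ balls with a relative gap $\kappa$ between them are separated to accuracy $\epsilon$ at cost $\mathrm{poly}(n)\,\epsilon^{-O(1/\sqrt\kappa)}$, however the balls overlap within each union.

We keep the network, initialization and algorithm of [LSY22]. With more than one local step we use a smaller local step size, and we show that the original one can fail.

## 2 Related Work

**Federated Adversarial Learning.** Zizzo et al. [ZRSB20] examined FAL experimentally. The closest work to ours is [LSY22], from which we take the model and the treatment of the averaged update as an "FL gradient".

**Convergence via Over-parameterization.** Gao et al. [GCL+19] analyzed adversarial training as online gradient descent, with a width exponential in $d$. Zhang et al. [ZPD+20] obtained the bound $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$ for separable data. Our optimization argument follows these two papers. Li and Telgarsky [LT23] allow general distributions and reach the optimal adversarial test error, for the logistic loss and an optimal attack. Their bounds involve a complexity parameter that is finite by universal approximation, but is not bounded polynomially in $n$ and $d$. Our existence theorem gives such a bound for the training loss.

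**Optimal Robust Loss and Tolerance.** The optimal robust loss over all classifiers was characterized in [BCM19, PJ20], and [LT23] relates it to convex losses by thresholding. Comparison at radius $(1+\kappa)\rho$ is the tolerant model of Ashtiani, Pathak and Urner [APU23], who study sample complexity. Peng [Pen26] studies the statistical rates of global minimizers of adversarial objectives over shallow networks.

**Robust Memorization.** The constructions in [LJZ+22, EYS25, KMY25] robustly fit data whose classes are separated, and the last two use random projections. They build deep networks by hand and do not address training from a random initialization.

## 3 Problem Formulation

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_d$ for the last basis vector, $\mathrm i$ for the imaginary unit, and $\sigma(u)=\max\{u,0\}$. For $U\in\mathbb R^{d\times m}$ with columns $U_r$, let $\|U\|_{2,\infty}=\max_r\|U_r\|$. Matrices carry the Frobenius inner product. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

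### 3.2 Problem Setup

**Definition 3.1 (Dataset).** Let $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/2\}$. Each client $c\in[N]$ holds $J$ pairs $(x_{c,j},y_{c,j})\in\mathcal X\times[-1,1]$. When ownership is irrelevant, we index the $n=NJ$ pairs by $i\in[n]$. Inputs may repeat, with equal or different labels.

**Definition 3.2 (Network and initialization).** The network is
$$f_U(x)=\sum_{r=1}^m a_r\,\sigma(\langle U_r,x\rangle+b_r).$$
Each $a_r$ is uniform on $[-m^{-1/3},m^{-1/3}]$, the entries of $U(0)$ and $b$ are $\mathcal N(0,1/m)$, and all are independent. Only $U$ is trained. We write
$$\mathcal W(R)=\{U:\|U-U(0)\|_{2,\infty}\le R/m^{2/3}\}.$$

**Definition 3.3 (Adversary).** Let $\mathcal B_2(x,\rho)=\{x'\in\mathcal X:\|x'-x\|\le\rho\}$. An adversary is *$\rho$-bounded* if always $\mathcal A(f,x,y)\in\mathcal B_2(x,\rho)$. The worst-case adversary $\mathcal A^*$ returns a point of this ball that maximizes the loss.

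### 3.3 Federated Adversarial Learning

**Definition 3.4 (Lipschitz convex loss).** For each label $y$ in the data, $\ell(\cdot,y)$ is nonnegative, convex and 1-Lipschitz, and $\ell(y,y)=0$.

Examples are the absolute loss and, for labels $\pm1$, the hinge loss. Let $\mathcal L(f,\mathcal S)$ be the average loss of $f$ on a multiset $\mathcal S$. Gradients use any subgradient of $\ell$, and the matrix $\nabla f_U(x)$ with columns $a_r\mathbf 1\{\langle U_r,x\rangle+b_r\ge0\}\,x$.

**Algorithm 1 (FAL [LSY22]).** For $t=0,\dots,T-1$:

1. *Client update.* Client $c$ sets $W_c(t,0)=U(t)$. For $k=0,\dots,K-1$, it
   - computes $\tilde x_{c,j}(t,k)=\mathcal A(f_{W_c(t,k)},x_{c,j},y_{c,j})$ for all $j\in[J]$;
   - forms the multiset $\mathcal S_c(t,k)=\{(\tilde x_{c,j}(t,k'),y_{c,j}):j\in[J],\ k'\le k\}$;
   - sets $W_c(t,k+1)=W_c(t,k)-\eta_{\rm local}\nabla\mathcal L(f_{W_c(t,k)},\mathcal S_c(t,k))$.
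2. *Server update.* Set $U(t+1)=U(t)+\frac{\eta_{\rm global}}N\sum_c(W_c(t,K)-U(t))$.

**Definition 3.5 (Training loss and benchmark).** As in [LSY22], the global model is evaluated on the examples generated against the local models. We make the local step explicit:
$$\mathcal L_{\mathcal A}(t,k)=\frac1n\sum_{c,j}\ell\big(f_{U(t)}(\tilde x_{c,j}(t,k)),y_{c,j}\big).$$
The worst-case robust loss, and the optimal robust loss at radius $\rho'$, are
$$\mathcal L_{\mathcal A^*}(f)=\frac1n\sum_i\sup_{x\in\mathcal B_2(x_i,\rho)}\ell(f(x),y_i),\qquad
\mathrm{OPT}(\rho')=\inf_{F:\mathcal X\to\mathbb R}\ \frac1n\sum_i\sup_{x\in\mathcal B_2(x_i,\rho')}\ell(F(x),y_i).$$

The infimum ranges over all functions, including discontinuous ones.

## 4 Our Result

**Theorem 4.1 (FAL on arbitrary data).** There is an absolute constant $C$ with the following property. Take any training set, $\epsilon\in(0,1/2)$, $\kappa\in(0,1]$, and radii with $0<(1+\kappa)\rho\le\rho'\le1$. Put
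$$R=(n/\rho')^{C}\,(1/\epsilon)^{C/\sqrt\kappa},\qquad \eta=\frac{\epsilon}{7m^{1/3}}.$$
Let $m\ge\mathrm{poly}(d,R)$. With probability $1-\exp(-\Omega(m^{1/3}))$ over the initialization, the following holds for every $\rho$-bounded adversary, every $K\ge1$ and every $T\ge(7R/\epsilon)^2$. If
$$(K-1)\eta_{\rm local}\le\eta\qquad\text{and}\qquad K\eta_{\rm local}\,\eta_{\rm global}=\eta,\tag{1}$$
then Algorithm 1 satisfies
$$\min_{t<T,\ k<K}\mathcal L_{\mathcal A}(t,k)\le\mathrm{OPT}(\rho')+\epsilon.$$
If $\mathcal A=\mathcal A^*$, it also satisfies $\min_{t<T}\mathcal L_{\mathcal A^*}(f_{U(t)})\le\mathrm{OPT}(\rho')+\epsilon$.

**Discussion.** Condition (1) includes plain FedAvg, with $\eta_{\rm global}=1$ and $\eta_{\rm local}=\eta/K$. The bounds depend neither on $K$ nor on how the data are divided among the clients.

Separable data form a special case with $\mathrm{OPT}=0$. Here it is enough to separate points with different labels.

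**Corollary 4.2 (Separated labels).** Suppose that points with different labels are at distance at least $\delta\le1$, and that $0<\gamma\le\delta(\delta-2\rho)$. Then the conclusions of Theorem 4.1 hold with right-hand side $\epsilon$ and
$$R=n^{O(1)}(1/\epsilon)^{O(\gamma^{-1/4})}.$$

The corresponding value in [LSY22, ZPD+20] is $(n/\epsilon)^{O(1/\gamma)}$, under the stronger assumption that all points are separated.

For most attack radii, the benchmark can be taken at the attack radius itself.

**Corollary 4.3 (Most radii).** Fix a training set, $\epsilon\in(0,1/2)$ and $\beta\in(0,1)$. For all $\rho\in(0,1/2)$ outside a set of $d\rho/\rho$-measure at most $\beta$, the conclusions of Theorem 4.1 hold with right-hand side $\mathrm{OPT}(\rho)+2\epsilon$ and
$$R=(n/\rho)^{O(1)}(1/\epsilon)^{O(1/\sqrt{\beta\epsilon})}.$$

In the worst case the tolerance is needed, and our exponent has the right order.

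**Theorem 4.4 (Lower bound).** There is an absolute $c_0>0$ with the following property. Let $\kappa,\epsilon\in(0,c_0)$, $\rho=1/4$ and $R_0=(1/\epsilon)^{c_0/\sqrt\kappa}$, and use the hinge loss. There is a training set with $N=3$, $J=2$ and $d=O(\kappa^{-3/2}\log(1/\epsilon))$ such that, with probability tending to 1 as $m\to\infty$,
$$\mathcal L_{\mathcal A^*}(f_U)>\mathrm{OPT}((1+\kappa)\rho)+\epsilon\qquad\text{for all }U\in\mathcal W(R_0).$$
In particular, if $K\eta_{\rm local}\eta_{\rm global}\le m^{-1/3}$, Algorithm 1 needs more than $R_0$ rounds to reach this loss, whatever the value of $K$.

**The local step size.** The theorem of [LSY22] prescribes $\eta_{\rm local}=1/K$, and its proof takes $\eta_{\rm global}\le m^{-1/3}$. Condition (1) allows this local step size only for $K=1$. Proposition E.1 shows that the prescription fails for $K=3$, even with one training point. In the August 2022 version of [LSY22], the convergence theorem (Theorem E.3) covers comparators within $R/m^{3/4}$ of initialization, whereas the existence theorem (Theorem F.3) supplies one within $R/m^{2/3}$. We therefore prove both parts here.

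## 5 Proof Sketch

We show that a nearly optimal network exists close to initialization, and that FAL competes with every such network. The first part contains the new ideas.

### 5.1 Existence of near-optimal robust loss

The construction of [ZPD+20] adds up one bump per training point. It fails when balls overlap, because the number of active bumps varies. It also needs each bump to have a sharp edge and error $\epsilon/n$, which puts the inverse gap in the exponent of $n$. We avoid both problems in four steps.

**Thresholding.** Take a nearly optimal predictor and a threshold. The $\rho'$-balls on which the predictor stays above the threshold are disjoint from those on which it stays below. After rescaling, we get two sets of centers $P$ and $Q$ at distance at least 2. It suffices to find a function, bounded by about 1, that is close to $+1$ within distance $\sqrt{1-\mu}$ of $P$ and close to $-1$ within that distance of $Q$. Here $\mu=\kappa/4$.

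**Reduction to one pair.** For each $(p,q)\in P\times Q$, consider the squared distance from $x$ to the midpoint $(p+q)/2$, plus a suitable offset. Any pair that minimizes this quantity *within a factor $3/2$* classifies $x$ correctly, with normalized margin $\Omega(\sqrt\mu)$.

**Selecting the pair.** Constant-factor distance estimates need only a random projection to $O(\log(n/\epsilon))$ dimensions at each scale. This yields a soft selector of polynomial cost. The sharp transition is then applied to the selected pair, where error $\epsilon$ suffices. The two costs multiply, giving $\mathrm{poly}(n)\,\epsilon^{-O(1/\sqrt\mu)}$.

**Passing to the network.** All these functions are mixtures of Gaussian Fourier features. We convert them to the step features available at initialization.

Together these steps prove Theorem D.8: some $U^*\in\mathcal W(R)$ has $\mathcal L_{\mathcal A^*}(f_{U^*})\le\mathrm{OPT}(\rho')+\epsilon$.

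### 5.2 Convergence result for federated learning

Under (1), each local model stays uniformly close to the global one. Each local gradient is therefore an approximate subgradient at the global model, whatever data the client holds. Averaging and telescoping give Theorem C.1, which compares FAL with every $U^*\in\mathcal W(R)$.

**Combining the results.** Apply Theorems D.8 and C.1 with $\epsilon/7$ in place of $\epsilon$. Their errors add up to at most $\epsilon$. For large $C$, the value $R$ in Theorem 4.1 exceeds both $1/\epsilon$ and the radius from Theorem D.8. This proves Theorem 4.1.

## 6 Conclusion

FAL approaches the optimal robust training loss on every dataset, up to a tolerance in the radius. Its cost is a fixed polynomial in the sample size and dimension, times a factor $\epsilon^{-\Theta(1/\sqrt\kappa)}$ in the worst case. The degree of our polynomial is large, and we have not optimized it. Our results concern the training loss, and our lower bound concerns weights near initialization. It remains open whether training that moves far from initialization can be polynomial in $1/\kappa$ as well.

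---

# Appendix

**Roadmap.** Section A collects standard tools, and Section B linearizes the network. Section C proves convergence. Section D proves existence and the two corollaries. Section E contains the negative results.

## A Probability and Approximation Tools

We use the standard bound
$$\Pr[|\chi_k^2/k-1|>u]\le2e^{-ku^2/8},\qquad 0<u\le1.\tag{2}$$

**Lemma A.1 (Uniform deviation).** Let $Z_1,\dots,Z_m$ be i.i.d., let $\xi$ be a fixed function with $|\xi|\le1$, and let $\mathcal C$ be a class of halfspaces, or of slabs, in dimension $O(d)$. If $d\ln m\le m^{1/3}$, then with probability $1-\exp(-m^{1/3})$,
$$\sup_{A\in\mathcal C}\Big|\frac1m\sum_r\xi(Z_r)\mathbf 1\{Z_r\in A\}-\mathbb E[\xi(Z_1)\mathbf 1\{Z_1\in A\}]\Big|=O(m^{-1/3}).$$

*Proof.* The class has VC dimension $O(d)$. Symmetrization and the lemmas of Sauer and Massart bound the expected supremum by $O(\sqrt{d\ln m/m})$. One sample changes the supremum by at most $2/m$, so McDiarmid's inequality gives the claim. ∎

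**Lemma A.2 (Sign polynomial; [GSLW19, Lemma 25 of the arXiv version]).** For $\lambda\in(0,1)$ and $\epsilon\in(0,1/2)$, there is a real polynomial $S$ of degree $O(\lambda^{-1}\log(1/\epsilon))$ such that $|S|\le1$ on $[-1,1]$, and $|S(u)-\mathrm{sgn}(u)|\le\epsilon$ for $\lambda\le|u|\le1$.

The absolute values of the coefficients of $S$ sum to $2^{O(\deg S)}$. Indeed, its Chebyshev coefficients are at most 2 in absolute value, and the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$.

## B Real Approximates Pseudo

The *pseudo-network* is $g_U(x)=\langle\nabla f_{U(0)}(x),U-U(0)\rangle$. The next lemma is a variant of [ZPD+20, Theorem 5.1] that allows linearization at any nearby point.

**Lemma B.1.** Fix $R\ge1$ and suppose $d\ln m\le m^{1/3}$. With probability $1-\exp(-\Omega(m^{1/3}))$, for all $x\in\mathcal X$ and all $V,W\in\mathcal W(R)$:

(a) $|f_V(x)-f_W(x)-\langle\nabla f_W(x),V-W\rangle|=O(R^2m^{-1/6})$;

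(b) $|f_V(x)-g_V(x)|=O((R^2+\sqrt d)\,m^{-1/6})$.

*Proof.* (a) Neuron $r$ contributes only if $|\langle U_r(0),x\rangle+b_r|\le Rm^{-2/3}$. The pre-activation is $\mathcal N(0,2/m)$, so this event has probability at most $Rm^{-1/6}$. By Lemma A.1, there are $O(Rm^{5/6})$ such neurons for every $x$. Each contributes at most $|a_r|\|V_r-W_r\|\le2R/m$.

(b) By (a) with $W=U(0)$, it suffices to bound $\sup_x|f_{U(0)}(x)|$. Put $\tilde U_r=(U_r(0),b_r)$. By (2), $\sum_r\|\tilde U_r\|^2\le2(d+1)$ with probability $1-e^{-\Omega(m)}$. Condition on such $\tilde U_r$ and on all $|a_r|$. The signs of the $a_r$ remain independent and uniform.

The Rademacher contraction inequality bounds the expected supremum by
$$O\Big(\big(\textstyle\sum_ra_r^2\|\tilde U_r\|^2\big)^{1/2}\Big)=O(\sqrt d\,m^{-1/3}).$$
Flipping the $r$-th sign changes the supremum by at most $2\sqrt2\,m^{-1/3}\|\tilde U_r\|$. By McDiarmid's inequality, the supremum is $O(\sqrt d\,m^{-1/6})$ with probability $1-\exp(-m^{1/3})$. ∎

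## C Convergence

**Theorem C.1 (Convergence).** Let $R\ge1$, $\epsilon\in(0,1)$, $T_0=\lceil R^2/\epsilon^2\rceil$ and $m\ge\mathrm{poly}(d,R/\epsilon)$. With probability $1-\exp(-\Omega(m^{1/3}))$, the following holds for every $\rho$-bounded adversary, every $K$ and every $U^*\in\mathcal W(R)$. If (1) holds with $\eta=\epsilon m^{-1/3}$, then
$$\min_{t<T_0,\ k<K}\mathcal L_{\mathcal A}(t,k)\le\mathcal L_{\mathcal A^*}(f_{U^*})+4\epsilon.$$
If $\mathcal A=\mathcal A^*$, then also $\min_{t<T_0}\mathcal L_{\mathcal A^*}(f_{U(t)})\le\mathcal L_{\mathcal A^*}(f_{U^*})+6\epsilon$.

*Proof.* Let $G_c(t,k)$ be the gradient used by client $c$ at local step $k$. Define the FL gradient
$$\tilde\nabla(t)=\frac1{NK}\sum_{c,k}G_c(t,k),\qquad\text{so that}\qquad U(t+1)=U(t)-\eta\tilde\nabla(t).$$
Every column of these gradients has norm at most $m^{-1/3}$. By (1), for $k<K$ we get
$$\|W_c(t,k)-U(t)\|_{2,\infty}\le\epsilon m^{-2/3},\qquad\|U(t+1)-U(t)\|_{2,\infty}\le\epsilon m^{-2/3}.$$
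Summing over neurons gives
$$\sup_{x\in\mathcal X}|f_{W_c(t,k)}(x)-f_{U(t)}(x)|\le\epsilon,\qquad|\langle G_c(t,k),W_c(t,k)-U(t)\rangle|\le\epsilon.\tag{3}$$

The set $\mathcal W(\epsilon T_0)$ contains $U^*$ and every $W_c(t,k)$ with $t<T_0$ and $k<K$. For our choice of $m$, the error in Lemma B.1(a) is at most $\epsilon$ on this set. The rest of the proof is deterministic.

Let $W=W_c(t,k)$, and let $\ell'\in[-1,1]$ be the subgradient used at an example $(x,y)$. By convexity,
$$\ell(f_W(x),y)-\ell(f_{U^*}(x),y)\le\ell'\cdot(f_W(x)-f_{U^*}(x))\le\langle\ell'\,\nabla f_W(x),W-U^*\rangle+\epsilon.$$
Averaging over $\mathcal S_c(t,k)$ and using (3),
$$\mathcal L(f_{U(t)},\mathcal S_c(t,k))\le\mathcal L(f_{U^*},\mathcal S_c(t,k))+\langle G_c(t,k),U(t)-U^*\rangle+3\epsilon.$$

Now average over $c$ and $k$. The left side becomes a convex combination of $\mathcal L_{\mathcal A}(t,0),\dots,\mathcal L_{\mathcal A}(t,K-1)$. The perturbations of each training point have total weight $1/n$, so the first term on the right becomes at most $\mathcal L_{\mathcal A^*}(f_{U^*})$. Hence
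$$\min_k\mathcal L_{\mathcal A}(t,k)\le\mathcal L_{\mathcal A^*}(f_{U^*})+\langle\tilde\nabla(t),U(t)-U^*\rangle+3\epsilon.$$

Expand $\|U(t+1)-U^*\|_F^2$ and telescope. Since $\|U(0)-U^*\|_F^2\le R^2m^{-1/3}$ and $\|\tilde\nabla(t)\|_F^2\le m^{1/3}$,
$$\frac1{T_0}\sum_{t<T_0}\langle\tilde\nabla(t),U(t)-U^*\rangle\le\frac{R^2m^{-1/3}}{2\eta T_0}+\frac{\eta m^{1/3}}2\le\epsilon.$$
This proves the first claim. If $\mathcal A=\mathcal A^*$, two applications of (3) give $\mathcal L_{\mathcal A^*}(f_{U(t)})\le\mathcal L_{\mathcal A}(t,k)+2\epsilon$ for every $k$, which proves the second. ∎

## D Existence

### D.1 Mixtures of Gaussian Fourier features

We measure complexity with random Fourier features [RR07] whose bandwidth is itself random.

**Definition D.1.** A function $F:\mathbb R^d\to\mathbb R$ belongs to $\mathcal G(B,D)$ if
$$F(x)=\mathbb E\big[h\,e^{\mathrm i\sqrt\Lambda\langle w,x\rangle}\big]\quad\text{for all }x,$$
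for some jointly distributed $h\in\mathbb C$, $\Lambda\ge0$ and $w\sim\mathcal N(0,I_d)$ such that $w$ is independent of $\Lambda$, $\mathbb E|h|^2\le B^2$ and $\mathbb E\Lambda\le D$.

The weight $h$ may depend on $w$, on $\Lambda$ and on further randomness. The constant 1 belongs to $\mathcal G(1,0)$.

**Lemma D.2 (Closure).** Let $F_j\in\mathcal G(B_j,D_j)$ for finitely many $j$. Then:

(a) $\sum_jc_jF_j\in\mathcal G(\sum_j|c_j|B_j,\ \max_jD_j)$ for real $c_j$;

(b) $F_1F_2\in\mathcal G(B_1B_2,\ D_1+D_2)$;

(c) $x\mapsto F_1(\beta x+v)$ belongs to $\mathcal G(B_1,\beta^2D_1)$ for $\beta>0$ and $v\in\mathbb R^d$.

*Proof.* (a) Put $B=\sum_j|c_j|B_j$. Draw $j$ with probability $p_j=|c_j|B_j/B$, and use $(c_jh_j/p_j,\Lambda_j,w_j)$.

(b) Take the two representations independent. Put $h=h_1h_2$, $\Lambda=\Lambda_1+\Lambda_2$ and $w=(\sqrt{\Lambda_1}w_1+\sqrt{\Lambda_2}w_2)/\sqrt\Lambda$, with $w=w_1$ when $\Lambda=0$. Conditionally on $(\Lambda_1,\Lambda_2)$, the vector $w$ is standard Gaussian.

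(c) Absorb the translation into the phase of $h_1$, and replace $\Lambda_1$ by $\beta^2\Lambda_1$. ∎

### D.2 Selecting an approximate nearest neighbor

Fix sites $o_\alpha\in\mathbb R^d$ and offsets $\tau_\alpha>0$ for $\alpha\in[M]$. Put
$$E_\alpha(x)=\|x-o_\alpha\|^2+\tau_\alpha^2,\qquad E_*(x)=\min_\alpha E_\alpha(x).$$
We use random projections and a geometric sequence of scales, as in nearest-neighbor search [JL84, IM98, KOR00]. The principle that a short randomized sketch yields a representation of small norm is familiar from communication complexity [LS09].

**Lemma D.3 (One scale).** Let $s>0$ and $\beta\in(0,1/2)$. For some $k=O(\log(1/\beta))$, there are nonnegative functions $\pi_\alpha\in\mathcal G(3^k,k/s)$ with $\sum_\alpha\pi_\alpha\le1$ such that:

(a) if $E_*(x)\le s$, then $\sum_\alpha\pi_\alpha(x)\ge1-\beta$;

(b) if $E_\alpha(x)\ge\frac65s$, then $\pi_\alpha(x)\le\beta$.

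*Proof.* Let $\Pi\in\mathbb R^{k\times d}$ and $\xi\in\mathbb R^k$ have independent standard Gaussian entries. Say that $\alpha$ *accepts* $y\in\mathbb R^k$ if
$$\tfrac1k\|y-\Pi o_\alpha\|^2+\tau_\alpha^2\le2.1\,s.\tag{4}$$
Let $\Omega_\alpha(\Pi)$ be the set of $y$ whose smallest accepting index is $\alpha$, and define
$$\pi_\alpha(x)=\Pr[\Pi x+\sqrt s\,\xi\in\Omega_\alpha(\Pi)].$$
These sets are disjoint, so $\sum_\alpha\pi_\alpha\le1$.

At $y=\Pi x+\sqrt s\,\xi$, the left side of (4) is distributed as $(\|x-o_\alpha\|^2+s)\chi_k^2/k+\tau_\alpha^2$. By (2), for a suitable $k=O(\log(1/\beta))$ it lies within a factor $1\pm0.04$ of $E_\alpha(x)+s$ with probability at least $1-\beta$. Since $1.04\cdot2<2.1<0.96\cdot2.2$, claims (a) and (b) follow.

It remains to bound the complexity. The density of $\sqrt s\,\xi$ at $u$ is $(2\pi s)^{-k/2}\,\mathbb E\,e^{\mathrm i\langle\zeta,u\rangle/\sqrt s}$, where $\zeta\sim\mathcal N(0,I_k)$ is independent of $\Pi$. Therefore
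$$\pi_\alpha(x)=\mathbb E\big[h\,e^{\mathrm i\langle\Pi^\top\zeta,x\rangle/\sqrt s}\big],\qquad h=(2\pi s)^{-k/2}\int_{\Omega_\alpha(\Pi)}e^{-\mathrm i\langle\zeta,y\rangle/\sqrt s}\,dy.$$
The set $\Omega_\alpha(\Pi)$ lies in a ball of radius $\sqrt{2.1sk}$, whose volume is at most $(2\pi e\cdot2.1s)^{k/2}$. Thus $|h|\le(2.1e)^{k/2}\le3^k$.

Finally, take $\Lambda=\|\zeta\|^2/s$ and $w=\Pi^\top\zeta/\|\zeta\|$. Conditionally on $\zeta$, the vector $w$ is standard Gaussian, and $\mathbb E\Lambda=k/s$. ∎

Selecting the first successful scale by a product over all earlier scales would be too expensive. The next proof uses only two adjacent scales at a time.

**Lemma D.4 (All scales).** Let $\mu\in(0,1]$, $\bar E\ge1$ and $\epsilon\in(0,1/2)$, and suppose $\tau_\alpha^2\ge\mu$ for all $\alpha$. There are nonnegative $\psi_\alpha\in\mathcal G(B,B)$, with $B=\mathrm{poly}(M\bar E/(\mu\epsilon))$, such that whenever $E_*(x)\le\bar E$,
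$$\Big|\sum_\alpha\psi_\alpha(x)-1\Big|\le\epsilon,\qquad\sum_{\alpha:\ E_\alpha(x)>\frac32E_*(x)}\psi_\alpha(x)\le\epsilon.$$

*Proof.* Put $s_j=\mu(6/5)^j$ for $0\le j\le L$, where $L$ is the least index with $s_L\ge\bar E$. Let $\beta=\epsilon/((L+1)M)$, and let $\pi_{j,\alpha}$ be given by Lemma D.3 at scale $s_j$. Write $A_j=\sum_\alpha\pi_{j,\alpha}$ and $A_{-1}=A_{-2}=0$. Define
$$\psi_\alpha=\sum_{j=0}^L(1-A_{j-1})\,\pi_{j,\alpha}\ \ge0.$$
Lemma D.2 gives $\psi_\alpha\in\mathcal G(2(L+1)M9^k,\,2k/\mu)$ with $k=O(\log(1/\beta))$, which is the claimed complexity.

Fix $x$, and let $j_*$ be the least index with $E_*\le s_{j_*}$. Since $E_*\ge\mu$, we have $s_{j_*}\le\frac65E_*$. Lemma D.3 gives
$$A_j\ge1-\beta\quad(j\ge j_*),\qquad A_j\le M\beta\quad(j\le j_*-2).$$
In the sum $\sum_\alpha\psi_\alpha=\sum_j(1-A_{j-1})A_j$, each term with $j\notin\{j_*-1,j_*\}$ is therefore at most $M\beta$. The remaining terms add up to
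$$A_{j_*-1}(1-A_{j_*-2})+(1-A_{j_*-1})A_{j_*}.$$
This is a convex combination of two numbers in $[1-M\beta,1]$. The first claim follows.

Now suppose $E_\alpha>\frac32E_*$. Since $(6/5)^2<3/2$, we have $E_\alpha\ge\frac65s_{j_*}$, so $\pi_{j,\alpha}\le\beta$ for $j\le j_*$. For $j>j_*$ we have $1-A_{j-1}\le\beta$. Hence $\psi_\alpha\le(L+1)\beta=\epsilon/M$, which gives the second claim. ∎

### D.3 Separating two unions of balls

The last part of the next proof composes a feature with a sign polynomial, as in [SSS11, ZPD+20]. The choice of the feature and the reduction to midpoints are what keep the cost small.

**Theorem D.5 (Separation).** Let $\mu\in(0,1]$, $\epsilon\in(0,1/2)$ and $A\ge1$. Let $P,Q\subset\mathbb R^d$ consist of at most $n$ points in total, each of norm at most $A$. Suppose $\|p-q\|\ge2$ for all $p\in P$ and $q\in Q$. There is $H\in\mathcal G(B,B)$, with
$$B=(nA)^{O(1)}(1/\epsilon)^{O(1/\sqrt\mu)},$$
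such that for all $\|x\|\le A$:

- $|H(x)|\le1+\epsilon$;
- $H(x)\ge1-4\epsilon$ if $\|x-p\|^2\le1-\mu$ for some $p\in P$;
- $H(x)\le-1+4\epsilon$ if $\|x-q\|^2\le1-\mu$ for some $q\in Q$.

*Proof.* If $P$ or $Q$ is empty, take a constant. Otherwise, for $\alpha=(p,q)\in P\times Q$ define
$$o_\alpha=\frac{p+q}2,\qquad\Delta_\alpha=\frac{\|p-q\|}2,\qquad v_\alpha=\frac{p-q}{\|p-q\|},\qquad\tau_\alpha^2=\Delta_\alpha^2-1+\mu.$$
Since $\Delta_\alpha\ge1$ and $\mu\le1$, we have $\tau_\alpha^2\ge\mu\Delta_\alpha^2\ge\mu$. With $E_\alpha$ as in Section D.2, put
$$u_\alpha(x)=\langle x-o_\alpha,v_\alpha\rangle,\qquad h_\alpha(x)=\frac{2\tau_\alpha u_\alpha(x)}{E_\alpha(x)}.$$
The AM–GM inequality gives $|h_\alpha|\le1$ everywhere.

*Step 1: $h_\alpha\in\mathcal G(\sqrt{2\pi},1/\mu)$.* Drop the subscript and write $y=x-o$. Let $\Lambda\sim\chi_1^2/\tau^2$, which has mean $1/\tau^2\le1/\mu$ and density $\tau(2\pi\lambda)^{-1/2}e^{-\lambda\tau^2/2}$. Gaussian integration by parts gives
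$$\mathbb E_w\big[\langle w,v\rangle e^{\mathrm i\sqrt\lambda\langle w,y\rangle}\big]=\mathrm i\sqrt\lambda\,\langle y,v\rangle\,e^{-\lambda\|y\|^2/2}.$$
Hence
$$\mathbb E\big[-\mathrm i\sqrt{2\pi}\,\langle w,v\rangle\,e^{\mathrm i\sqrt\Lambda\langle w,y\rangle}\big]=\tau\langle y,v\rangle\int_0^\infty e^{-\lambda(\|y\|^2+\tau^2)/2}\,d\lambda=h_\alpha(x).$$
The weight has second moment $2\pi$, as required.

*Step 2: every approximate minimizer classifies correctly.* Write $\Theta_p=\|x-p\|^2-1$. For $\alpha=(p,q)$, expanding the squares gives
$$E_\alpha=\tfrac12(\Theta_p+\Theta_q)+\mu,\qquad\Theta_q-\Theta_p=4\Delta_\alpha u_\alpha.$$
In particular, $\Theta_q+\mu=E_\alpha+2\Delta_\alpha u_\alpha$.

Suppose that $\Theta_{p^*}\le-\mu$ for some $p^*\in P$, and that $\alpha=(p,q)$ satisfies $E_\alpha\le\frac32E_*$. Comparing with the pair $(p^*,q)$,
$$E_\alpha\le\tfrac32E_{(p^*,q)}\le\tfrac34(\Theta_q+\mu)=\tfrac34\big(E_\alpha+2\Delta_\alpha u_\alpha\big).$$
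Thus $u_\alpha\ge E_\alpha/(6\Delta_\alpha)$, and so
$$h_\alpha(x)\ge\frac{\tau_\alpha}{3\Delta_\alpha}\ge\frac{\sqrt\mu}3.\tag{5}$$
Symmetrically, if $\Theta_{q^*}\le-\mu$ for some $q^*\in Q$, every such $\alpha$ has $h_\alpha(x)\le-\sqrt\mu/3$.

*Step 3: combining the pairs.* For $\|x\|\le A$ we have $E_\alpha(x)\le5A^2$. Take $\psi_\alpha$ from Lemma D.4 with $\bar E=5A^2$ and $M\le n^2$. Take $S$ from Lemma A.2 with $\lambda=\sqrt\mu/3$. Define
$$H=\sum_\alpha\psi_\alpha\cdot S(h_\alpha).$$
Then $|H|\le\sum_\alpha\psi_\alpha\le1+\epsilon$.

The approximate minimizers carry total weight at least $1-2\epsilon$, and the other pairs carry at most $\epsilon$. Near $P$, inequality (5) therefore gives $H\ge(1-2\epsilon)(1-\epsilon)-\epsilon\ge1-4\epsilon$. The bound near $Q$ is symmetric.

By Step 1 and Lemma D.2, $S(h_\alpha)\in\mathcal G(2^{O(\deg S)},\deg S/\mu)$, where $\deg S=O(\mu^{-1/2}\log(1/\epsilon))$. Another application of Lemma D.2 gives the stated $B$. Powers of $1/\mu$ are absorbed into $(1/\epsilon)^{O(1/\sqrt\mu)}$ because $\epsilon<1/2$. ∎

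### D.4 Approximating an arbitrary predictor

The map $z(x)=\frac2{\sqrt3}(x-e_d/2)$ is a bijection from $\mathcal X$ onto the unit sphere of $e_d^\perp$, and $\|x-x'\|^2=\frac32(1-\langle z(x),z(x')\rangle)$. Put
$$z_i=z(x_i),\qquad\omega=1-\tfrac23\rho'^2\in[\tfrac13,1).$$
Then $\mathcal B_2(x_i,\rho')=\{x\in\mathcal X:\langle z(x),z_i\rangle\ge\omega\}$, and
$$\mathcal B_2(x_i,\rho')\cap\mathcal B_2(x_{i'},\rho')\ne\emptyset\iff\|z_i+z_{i'}\|\ge2\omega\iff\|z_i-z_{i'}\|^2\le4(1-\omega^2).\tag{6}$$
For the first equivalence, a common point has inner product at least $2\omega$ with $z_i+z_{i'}$. Conversely, the normalization of $z_i+z_{i'}$ has inner product $\|z_i+z_{i'}\|/2$ with both centers.

**Lemma D.6.** Under the hypotheses of Theorem 4.1, there is $F\in\mathcal G(B,B)$, with $B=(n/\rho')^{O(1)}(1/\epsilon)^{O(1/\sqrt\kappa)}$, such that $\mathcal L_{\mathcal A^*}(F)\le\mathrm{OPT}(\rho')+6\epsilon$.

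*Proof.* Put $\nu=\sqrt{1-\omega^2}$, so that $\frac89\rho'^2\le\nu^2\le\frac43\rho'^2$. Define
$$\Phi(x)=\omega z(x)/\nu,\qquad p_i=z_i/\nu.$$
These vectors have norm at most $2/\rho'$. By (6), disjoint $\rho'$-balls have $\|p_i-p_{i'}\|>2$.

If $x\in\mathcal B_2(x_i,\rho)$, then $\langle z(x),z_i\rangle-\omega\ge\frac23(\rho'^2-\rho^2)$. Therefore
$$\|\Phi(x)-p_i\|^2=1-\frac{2\omega(\langle z(x),z_i\rangle-\omega)}{\nu^2}\le1-\omega\Big(1-\frac{\rho^2}{\rho'^2}\Big)\le1-\frac\kappa4.\tag{7}$$
The last step uses $1-(1+\kappa)^{-2}\ge3\kappa/4$ for $\kappa\in[0,1]$.

Choose $F^\circ$ whose robust loss at radius $\rho'$ is at most $\mathrm{OPT}(\rho')+\epsilon$. Each $\ell(\cdot,y_i)$ is convex and minimized at $y_i\in[-1,1]$, so we may clip $F^\circ$ to $[-1,1]$. Let $l_i$ and $u_i$ be its infimum and supremum on $\mathcal B_2(x_i,\rho')$.

Let $L=\lceil1/\epsilon\rceil$ and $\theta_j=-1+(2j-1)/L$ for $j\in[L]$. Put
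$$P_j=\{p_i:l_i>\theta_j\},\qquad Q_j=\{p_i:u_i<\theta_j\}.$$
A ball on which $F^\circ>\theta_j$ cannot meet one on which $F^\circ<\theta_j$. So Theorem D.5 applies to $(P_j,Q_j)$ with $\mu=\kappa/4$ and $A=2/\rho'$, and gives a function $H_j$. Define
$$F=\frac1L\sum_{j=1}^LH_j\circ\Phi.$$
The map $\Phi$ extends to $\mathbb R^d$ as a dilation by at most $2/\rho'$ followed by a translation. Lemma D.2 therefore gives the stated complexity.

Fix $x\in\mathcal B_2(x_i,\rho)$. The fraction $\vartheta$ of thresholds strictly below $l_i$ satisfies $2\vartheta-1\ge l_i-1/L$. By (7),
$$F(x)\ge\vartheta(1-4\epsilon)-(1-\vartheta)(1+\epsilon)\ge l_i-5\epsilon.$$
In the same way, $F(x)\le u_i+5\epsilon$. Convexity and Lipschitz continuity now give
$$\ell(F(x),y_i)\le\max\{\ell(l_i,y_i),\ell(u_i,y_i)\}+5\epsilon\le\sup_{x'\in\mathcal B_2(x_i,\rho')}\ell(F^\circ(x'),y_i)+5\epsilon.$$
Take the supremum over $x$ and average over $i$. ∎

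### D.5 Existence result

We pass from Fourier features to step features by the method of Barron [Bar93]. Ji, Telgarsky and Xian [JTX20] used this method for networks near initialization.

**Lemma D.7.** Let $F\in\mathcal G(B,B)$ with $B\ge1$, and let $\epsilon\in(0,1/2)$. There is a function $\phi$ with $\|\phi\|_\infty=O(B^8/\epsilon^6)$ such that, for $(w,\bar b)\sim\mathcal N(0,I_{d+1})$ and every unit vector $x$,
$$\big|F(x)-\mathbb E[\phi(w,\bar b)\mathbf 1\{\langle w,x\rangle+\bar b\ge0\}]\big|\le2\epsilon.$$

*Proof.* Let $(h,\Lambda,w)$ represent $F$, and put $Z=|h|(1+\sqrt\Lambda)$. By Cauchy–Schwarz, $\mathbb EZ\le2B^2$. So the event $\mathcal E=\{Z\le2B^4/\epsilon^2\}$ fails with probability at most $\epsilon^2/B^2$.

Choose $\theta>0$ with $2e^{-\theta^2/2}=\epsilon^2/B^2$. Let $\chi$ be the piecewise linear cutoff that equals 1 on $[-\theta,\theta]$ and vanishes outside $[-\theta-1,\theta+1]$. The random function
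$$q(u)=\chi(u)\,\mathrm{Re}\big(he^{\mathrm i\sqrt\Lambda u}\big)$$
satisfies $|q'|\le Z$ almost everywhere, and $q(u)=\int q'(-s)\mathbf 1\{u+s\ge0\}\,ds$.

With $\varphi$ the standard normal density, define
$$\phi(w,s)=\mathbb E[\mathbf 1_{\mathcal E}\,q'(-s)\mid w]\big/\varphi(s).$$
This vanishes for $|s|>\theta+1$. For $|s|\le\theta+1$ we have $1/\varphi(s)\le\sqrt{2\pi}\,e^{\theta^2+1}=O(B^4/\epsilon^4)$. This gives the bound on $\phi$.

By Fubini's theorem, the expectation in the statement equals $\mathbb E[\mathbf 1_{\mathcal E}\,q(\langle w,x\rangle)]$. By Cauchy–Schwarz, it differs from $F(x)$ by at most
$$\mathbb E[|h|\mathbf 1_{\mathcal E^c}]+\mathbb E[|h|\mathbf 1\{|\langle w,x\rangle|>\theta\}]\le2\epsilon.\qquad∎$$

**Theorem D.8 (Existence).** Under the hypotheses of Theorem 4.1, there is $R=(n/\rho')^{O(1)}(1/\epsilon)^{O(1/\sqrt\kappa)}$ with the following property. If $m\ge\mathrm{poly}(d,R/\epsilon)$, then with probability $1-\exp(-\Omega(m^{1/3}))$, some $U^*\in\mathcal W(R)$ satisfies
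$$\mathcal L_{\mathcal A^*}(f_{U^*})\le\mathrm{OPT}(\rho')+\epsilon.$$

*Proof.* Take $F$ from Lemma D.6 and $\phi$ from Lemma D.7. Neither depends on the initialization. Put $R=\max\{1,4\|\phi\|_\infty\}$, and normalize the initial parameters as $w_r=\sqrt m\,U_r(0)$, $\bar b_r=\sqrt m\,b_r$ and $\bar a_r=m^{1/3}a_r$. Define
$$U_r^*=U_r(0)+4m^{-2/3}\,\mathrm{sgn}(a_r)\,\phi(w_r,\bar b_r)\,e_d.$$
Then $U^*\in\mathcal W(R)$. Since $x_d=1/2$ on $\mathcal X$,
$$g_{U^*}(x)=\frac1m\sum_r2|\bar a_r|\,\phi(w_r,\bar b_r)\,\mathbf 1\{\langle w_r,x\rangle+\bar b_r\ge0\}.$$
As $\mathbb E[2|\bar a_r|]=1$, Lemmas D.7, A.1 and B.1(b) give
$$\sup_{x\in\mathcal X}|f_{U^*}(x)-F(x)|\le2\epsilon+O(Rm^{-1/3})+O((R^2+\sqrt d)m^{-1/6})\le3\epsilon.$$
Hence $\mathcal L_{\mathcal A^*}(f_{U^*})\le\mathrm{OPT}(\rho')+9\epsilon$. Replace $\epsilon$ by $\epsilon/9$. ∎

### D.6 Proofs of the corollaries

*Proof of Corollary 4.2.* Take $\rho'=\frac\delta2(1+\delta^2/25)$ and $\kappa=\frac25\sqrt\gamma$. If two $\rho'$-balls meet, then (6) gives
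$$\|x_i-x_{i'}\|^2\le3(1-\omega^2)=4\rho'^2\Big(1-\frac{\rho'^2}3\Big)\le\delta^2e^{2\delta^2/25-\delta^2/12}<\delta^2.$$
So balls with different labels are disjoint, and $\mathrm{OPT}(\rho')=0$.

Next, $\rho\le\frac\delta2(1-\gamma/\delta^2)$, and AM–GM gives $1+\kappa\le(1+\gamma/\delta^2)(1+\delta^2/25)$. Hence $(1+\kappa)\rho\le\rho'$, and Theorem 4.1 applies. Since $1/\rho'\le2/\sqrt\gamma$, the power of $1/\rho'$ is absorbed into $(1/\epsilon)^{O(\gamma^{-1/4})}$. ∎

*Proof of Corollary 4.3.* The function $\mathrm{OPT}$ is nondecreasing. It takes values in $[0,1]$, as the choice $F=0$ shows. Put $\kappa=\beta\epsilon$. For every $a\in(0,1/2)$, a change of variables gives
$$\int_a^{1/2}\big(\mathrm{OPT}((1+\kappa)\rho)-\mathrm{OPT}(\rho)\big)\frac{d\rho}\rho\le\int_{1/2}^{(1+\kappa)/2}\frac{d\rho}\rho\le\kappa.$$
Let $a\to0$. By Markov's inequality, the difference exceeds $\epsilon$ on a set of measure at most $\beta$. Outside this set, apply Theorem 4.1 with $\rho'=(1+\kappa)\rho$. ∎

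### D.7 Further Discussion

The condition $\ell(y,y)=0$ enters the proof of Theorem 4.1 only when we clip $F^\circ$. For the logistic loss with labels $\pm1$, clipping to $[-A,A]$ with $A=\ln(e/\epsilon)$ costs at most $\epsilon$. Apply the construction of Lemma D.6 to $F^\circ/A$ with accuracy $\epsilon/A\ge\epsilon^2$, and multiply the result by $A$. Thus Theorem 4.1 also holds for the logistic loss.

## E Lower Bounds

### E.1 Proof of Theorem 4.4

We extract a polynomial approximation of the sign function from a nearly optimal network. Reductions to univariate polynomials also underlie the lower bounds for kernel methods in [DLS14].

**The data.** Put
$$\lambda=4\sqrt\kappa,\qquad d'=\lceil2\lambda^{-2}\ln(2R_0/\epsilon)\rceil,\qquad d=d'+2.$$
We use the coordinates $z$ of Section D.4. Balls of radius $1/4$ have threshold $\omega_0=23/24$. Balls of radius $\rho'=(1+\kappa)/4$ have threshold $\omega\ge\omega_0-\kappa/8$. Put $\omega_1=\omega_0-\kappa/4$, let $\vec 1\in\mathbb R^{d'}$ be the all-ones vector, and let $x_\pm$ correspond to
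$$z_\pm=\Big(\pm\sqrt{1-\omega_1^2}\ \vec 1/\sqrt{d'},\ \omega_1,\ 0\Big).$$
Each client holds both points. Two clients label $x_\pm$ by $\pm1$, and the third reverses the labels. Since $\|z_++z_-\|=2\omega_1<2\omega$, the two $\rho'$-balls are disjoint by (6). Predicting $\pm1$ on them shows that $\mathrm{OPT}(\rho')\le2/3$.

**Nearly optimal functions are nearly constant on the balls.** Let $l\le u$ be the extreme values of a continuous $f$ on $\mathcal B_2(x_+,\rho)$. The three examples at $x_+$ have total robust loss
$$2\sigma(1-l)+\sigma(1+u)\ge2+2\sigma(1-l)+(u-1)\ge2+\max\{1-l,\,u-1\}.$$
The symmetric bound holds at $x_-$.

Suppose that some $U\in\mathcal W(R_0)$ has $\mathcal L_{\mathcal A^*}(f_U)\le2/3+\epsilon$. Then $|f_U\mp1|\le6\epsilon$ on $\mathcal B_2(x_\pm,\rho)$. For large $m$, Lemma B.1(b) gives $|g_U\mp1|\le7\epsilon$ there. Also, $|g_U|\le R_0$ on $\mathcal X$.

**Restriction to a cube.** For $\xi\in\{\pm1\}^{d'}$ with average coordinate $\bar\xi$, let $x(\xi)$ correspond to
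$$z=\Big(\tfrac{\sqrt\kappa}2\,\xi/\sqrt{d'},\ \sqrt{1-\kappa/4},\ 0\Big).$$
We have $\sqrt{1-\omega_1^2}\ge1/4$. So if $\pm\bar\xi\ge\lambda$, then $\langle z,z_\pm\rangle\ge\kappa/2+\omega_1-\kappa/4=\omega_0$, which means $x(\xi)\in\mathcal B_2(x_\pm,\rho)$.

Let $G(s)$ be the expectation of $g_U(x(\xi))$ when the coordinates of $\xi$ are independent with mean $s$. By Hoeffding's inequality, $\bar\xi$ deviates from $s$ by more than $\lambda$ in a given direction with probability at most $\epsilon/(2R_0)$. Therefore
$$|G(s)-\mathrm{sgn}(s)|\le8\epsilon\qquad\text{for }2\lambda\le|s|\le1.\tag{8}$$

**The polynomial $G$ has small coefficients.** Put $\Gamma_r(\xi)=x(\xi)\mathbf 1\{\langle U_r(0),x(\xi)\rangle+b_r\ge0\}$. Let $\hat\Gamma_r(I)$, for $I\subseteq[d']$, be its vector-valued Fourier coefficients, and put $\Gamma_{r,j}=\sum_{|I|=j}\hat\Gamma_r(I)$.

Let $O_i$ be the reflection of coordinate $i\le d'$. Replacing $U_r(0)$ by $O_iU_r(0)$ preserves its law and sends $\hat\Gamma_r(I)$ to $(-1)^{\mathbf 1\{i\in I\}}O_i\hat\Gamma_r(I)$. Hence $\mathbb E\langle\hat\Gamma_r(I),\hat\Gamma_r(I')\rangle=0$ for $I\ne I'$. Parseval's identity then gives $\sum_j\mathbb E\|\Gamma_{r,j}\|^2\le1$.

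By the law of large numbers, $\frac1m\sum_{r,j}\|\Gamma_{r,j}\|^2\le4$ with probability tending to 1. This event does not depend on $U$. The coefficient of $s^j$ in $G$ is $\sum_ra_r\langle U_r-U_r(0),\Gamma_{r,j}\rangle$. On this event, its absolute value is at most $\frac{R_0}m\sum_r\|\Gamma_{r,j}\|\le2R_0$.

**The contradiction.** Truncate $G$ at degree $k=\lceil\log_2(2R_0/\epsilon)\rceil$. This changes it by at most $\epsilon$ on $[-1/2,1/2]$. By (8), the odd part $p$ of the truncation satisfies $|p(s)-1|\le9\epsilon$ on $[2\lambda,1/2]$.

Write $1-p(s)^2=q(4s^2)$. Then $\deg q\le k$, $q(0)=1$, and $|q|\le27\epsilon$ on $[16\lambda^2,1]$. Chebyshev's bound on the growth of a polynomial outside an interval gives, for $4\lambda\le1/2$,
$$1\le27\epsilon\Big(\frac{1+4\lambda}{1-4\lambda}\Big)^k\le27\epsilon\,e^{12\lambda k}.$$
But $12\lambda k=O(\sqrt\kappa+c_0)\ln(1/\epsilon)\le\frac12\ln(1/\epsilon)$ when $c_0$ is small. Then $1\le27\sqrt\epsilon$, which is false for small $c_0$.

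For the last statement of the theorem, one round moves each column of $U$ by at most $K\eta_{\rm local}\eta_{\rm global}m^{-1/3}\le m^{-2/3}$. So $U(t)\in\mathcal W(R_0)$ for all $t\le R_0$. ∎

### E.2 The local step size $1/K$

**Proposition E.1.** Take one client with one example $(x,1)$, the absolute loss, and the adversary that returns $x$. Let $K=3$, $\eta_{\rm local}=1/3$ and $0<\eta_{\rm global}\le m^{-1/3}$. For every fixed $T$, $\max_{t\le T}|f_{U(t)}(x)|\to0$ in probability as $m\to\infty$. In particular, the loss in each of these rounds tends to 1.

*Proof.* Put $s_r(t)=\langle U_r(t),x\rangle+b_r$. One round changes $s_r$ by at most $m^{-2/3}$. Call neuron $r$ *regular* if
$$Tm^{-2/3}<|s_r(0)|<|a_r|/3-Tm^{-2/3}.$$
For $t\le T$, a regular neuron keeps the sign of $s_r(0)$ and has $|s_r(t)|<|a_r|/3$. Each neuron is regular with probability $1-o(1)$. So with probability tending to 1, the following hold for all $t\le T$:

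- there are $o(m)$ irregular neurons, and $\sum_rs_r(t)^2=O(1)$;
- over the regular active neurons with $a_r>0$, we have $\sum a_r^2=\Omega(m^{1/3})$ and $\sum a_rs_r(t)=\Omega(m^{1/6})$.

Suppose $f_{U(t)}(x)<1$. The first local step adds $a_r/3$ to each active pre-activation. The output becomes at least $\Omega(m^{1/3})-O(m^{1/6})>1$.

The second step therefore subtracts $a_r/3$ from each active pre-activation. This restores every neuron except those with $a_r<0$ and $0\le s_r(t)<|a_r|/3$, which were switched off and stay off. The active neurons with $a_r<0$ are now all irregular, so they contribute $o(m^{1/6})$ by Cauchy–Schwarz. The output is still $\Omega(m^{1/6})>1$, and the third step again subtracts $a_r/3$ from each active pre-activation.

Over the three steps, every regular neuron with $s_r(0)>0$ has moved by $-|a_r|/3$, and the other regular neurons have not moved. Each irregular neuron changes the global output by at most $1/m$. Hence
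$$f_{U(t+1)}(x)-f_{U(t)}(x)=-\frac{\eta_{\rm global}}3\sum_{r\text{ regular},\ s_r(0)>0}a_r|a_r|+o(1).$$
The index set depends neither on $t$ nor on the signs of the $a_r$. So the sum has mean zero and variance at most $m^{-1/3}$. Since $\mathbb Ef_{U(0)}(x)^2=O(m^{-2/3})$, induction on $t$ completes the proof. ∎
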